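# A Direct Proof That the Heterogeneous Delivery Problem Is NP-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the Heterogeneous Delivery Problem (HDP), in which a truck carries a quadrotor between street locations and the quadrotor delivers packages one at a time. Mathew, Smith and Waslander showed that the HDP is NP-hard by a reduction from the Traveling Salesman Problem. We give a three-paragraph proof that starts from satisfiability. Literals are street locations, clauses are customers, and the cost of a solution counts the truck's stops. The only result used is the Cook–Levin theorem. The argument also shows that the problem remains NP-hard when every edge has cost one, and when the objective is completion time.**

***Note to Practitioners*—A planner for a truck and a quadrotor must choose where the truck stops and in which order. On general delivery graphs, the choice of stops is already hard when the order has no effect on the cost. This is a worst-case statement, and the instances used here are not claimed to come from street maps.**

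***Index Terms*—Computational Complexity, Satisfiability, Truck and Drone Routing.**

## I. INTRODUCTION

A delivery drone has a short range and a small payload, and a truck can compensate for both by serving as a mobile base. Mathew, Smith and Waslander [1], [2] modeled the planning task for such a team as the Heterogeneous Delivery Problem (HDP). Their theorem that the HDP is NP-hard [1, Theorem III.1] motivates the heuristic methods they go on to develop.

Their proof forces the truck to stop everywhere and draws its hardness from the *order* of the stops. It therefore depends on the hardness of finding Hamiltonian cycles or paths. In this paper we make the order irrelevant and use the *choice* of stops, which can be read directly as a truth assignment.

### A. Contributions

We prove [1, Theorem III.1] in full by a single reduction from satisfiability (SAT). The proof needs no intermediate NP-hard problem, no gadget to control the truck's path, and no cost calculation beyond counting stops. It uses none of the lemmas of [1], whose algorithms are outside our scope.

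The same argument gives hardness for unit edge costs and for the minimum-time objective. Combined with a known theorem on set cover, it also gives a logarithmic lower bound on approximation, unless P = NP.

### B. Related Work

The simplest earlier proof known to us is the one in [1], which attaches a private customer to each city of a Traveling Salesman Problem (TSP) instance. As printed, it joins the warehouse to every city at cost zero, so the optimum measures a Hamiltonian path instead of a tour. For example, three cities at mutual distance 1 give cost 2 instead of 3. This is easily repaired by starting from a metric instance and using one city as the warehouse.

The repaired reduction is itself short, but it leaves the combinatorial work to the NP-hardness of the metric TSP. That fact is obtained from the Hamiltonian cycle problem, which Karp [3] reaches from SAT through clique and vertex cover. The direct textbook route from SAT needs a subgraph for each variable and an argument that a Hamiltonian path cannot jump between these subgraphs [4]. Section III replaces this entire chain, including its last step.

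Related hardness results concern different models. Hà, Vu and Vu [5] present a two-echelon truck and drone problem as a generalization of the TSP. Othman et al. [6] prove hardness when the truck's route is fixed in advance. Closest in method is the work of Morandi et al. [7, Proposition 6.1], who reduce set cover to a minimum-time problem with multiple drones, using one truck excursion from the depot per chosen set.

The two ideas behind our proof are not new. Viewing the stops of a route as a cover goes back at least to the covering salesman and covering tour problems [8], [9]. Forcing a truth assignment by covering $k$ complementary pairs with $k$ literals is the folklore reduction from SAT to hitting set, and it also appears in the standard proof for vertex cover [10]. Our contribution is the observation that, with constant street costs, this encoding is already an HDP instance.

*Organization:* Section II states the HDP and Section III proves the theorem. Section IV derives three corollaries, and Section V concludes.

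### C. Definitions and Nomenclature

We use the terminology of [1]. In a directed graph, a *closed walk* returns to its starting vertex and repeats no directed edge. It may use both $(u,v)$ and $(v,u)$. A *closed path* also repeats no vertex, apart from returning to its start.

A *literal* is a Boolean variable $x_i$ or its negation $\bar x_i$, and a *clause* is a nonempty set of literals. Given a list of clauses over $x_1,\dots,x_k$, with $k\ge 1$, SAT asks whether some truth assignment makes at least one literal of every clause true. The Cook–Levin theorem [11], [12] states that SAT is NP-complete.

## II. THE HETEROGENEOUS DELIVERY PROBLEM (HDP)

An instance is a directed graph $G=(V,E,C)$ with the following parts.

*Vertices:* The set $V$ consists of a warehouse $w_0$, a set $V_w$ of street vertices, and a set $V_d$ of $n$ delivery vertices. Each $d\in V_d$ comes with a set $W_d\subseteq V_w$ of viable deployment vertices.

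*Edges:* There is a street edge for each ordered pair of distinct vertices of $V_w\cup\{w_0\}$. There are flight edges $(w,d)$ and $(d,w)$ whenever $w\in W_d$.

*Edge Costs:* There are three nonnegative cost functions, $C=(c_q,c_t,c_{tq})$. A flight edge costs $c_q$. A street edge costs $c_t$ for the truck alone and $c_{tq}$ for the truck carrying the quadrotor. Both street costs satisfy the triangle inequality.

**Problem II.1** (Heterogeneous Delivery Problem [1]). Find a closed walk $P_q$ for the quadrotor and a closed path $P_t$ of street edges for the truck, both starting at $w_0$, such that

(a) each delivery vertex occurs exactly once on $P_q$, and

(b) each street vertex of $P_q$ occurs exactly once on $P_t$, in the order in which $P_q$ first reaches these vertices.

With $E_q$ and $E_t$ denoting the edge sets of the two routes, the objective to be minimized is

$$
\sum_{e\in E_q\setminus E_t}c_q(e)\;+\sum_{e\in E_t\setminus E_q}c_t(e)\;+\sum_{e\in E_q\cap E_t}c_{tq}(e). \tag{1}
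$$

We call the vertices of $P_t$ other than $w_0$ the *stops*.

**Remark II.2** (Conventions). As in the formal problem statement and the examples of [1], the truck need not visit every street vertex. The quadrotor uses a street edge only aboard the truck, so the first sum in (1) ranges over flight edges.

## III. PROOF OF NP-HARDNESS

From a SAT instance with $k$ variables we build an HDP instance in which (i) a satisfying assignment gives a solution of cost $k+1$, and (ii) a solution of cost at most $k+1$ gives a satisfying assignment.

**Theorem III.1.** *The HDP is NP-hard, even when $c_q\equiv 0$ and $c_t\equiv c_{tq}\equiv 1$.*

*Proof.* Take a SAT instance over $x_1,\dots,x_k$ and add the $k$ clauses $\{x_i,\bar x_i\}$, which every assignment satisfies. Let $V_w$ be the $2k$ literals, let $V_d$ be the clauses, and let $W_d$ be the literals in clause $d$. Use the stated costs, which satisfy the triangle inequality. This construction takes polynomial time, and objective (1) equals $|E_t|$, the number of stops plus one.

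(i) Given a satisfying assignment, allot each clause to one of its true literals. Drive the team from $w_0$ through the $k$ true literals and back, flying at each stop one round trip to every clause allotted to it. No directed edge is repeated, (a) and (b) hold, and the cost is $k+1$.

(ii) A solution of cost at most $k+1$ has at most $k$ stops. The quadrotor enters each clause from one of its literals, and by (b) this literal is a stop. So every clause contains a stop. The $k$ clauses $\{x_i,\bar x_i\}$ are disjoint, so each of them contains exactly one. Declaring the stops true therefore defines an assignment, and it satisfies every clause. ∎

## IV. VARIANTS OF THE HDP

The results of this section follow from the proof above and are not needed for it.

### A. Positive Edge Costs

Free flights are only a convenience.

**Corollary IV.1.** *For all fixed rationals $a\ge 0$ and $b>0$, the HDP is NP-hard when $c_q\equiv a$ and $c_t\equiv c_{tq}\equiv b$. In particular, it is NP-hard when every edge has cost one.*

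*Proof.* By (a), every solution uses exactly $2n$ flight edges. A solution with $s$ stops thus costs $2an+b(s+1)$. Repeat the proof of Theorem III.1 with the threshold $2an+b(k+1)$. ∎

### B. The Minimum-Time Objective

In [1, Section IV-D] the costs are travel times, and the vehicles may move simultaneously. The objective is the time at which both are back at $w_0$ with all deliveries made.

**Corollary IV.2.** *The minimum-time HDP is NP-hard.*

*Proof.* Use the instance of Theorem III.1. The solution in (i) takes time $k+1$. Conversely, a solution that finishes by time $k+1$ has at most $k+1$ truck edges. It therefore has at most $k$ stops, and (ii) applies. ∎

### C. Approximate Solutions

Set cover asks for the fewest members of a given family of sets whose union is a given ground set of $n$ elements. Dinur and Steurer [13], building on work of Feige and of Moshkovitz, proved that approximating it within a factor $(1-\varepsilon)\ln n$ is NP-hard for every fixed $\varepsilon\in(0,1)$. The next result is an analogue for the HDP of [7, Proposition 6.1].

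**Corollary IV.3.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm approximates Problem II.1 with $n$ deliveries within a factor $(1-\varepsilon)\ln n$.*

*Proof.* Given a feasible set cover instance, let $V_w$ be its sets, $V_d$ its elements, and $W_d$ the sets containing $d$. Let $c_q\equiv 0$. Let $c_t$ and $c_{tq}$ be $1/2$ on edges at $w_0$ and $1$ on all other street edges. The triangle inequality holds because any two street edges together cost at least $1$.

A solution with $s$ stops now costs exactly $s$. As in (ii), its stops form a cover. As in (i), a minimum cover is the set of stops of some solution. The two optima are therefore equal, and any approximation ratio for the HDP carries over to set cover. ∎

## V. CONCLUSIONS

With constant costs, the HDP asks for the fewest stops from which all customers can be reached, and SAT can be written directly in these terms. This proves the theorem of Mathew, Smith and Waslander from the Cook–Levin theorem alone. The two proofs also identify different hard cases. Theirs has one deployment vertex per customer and varying street costs, while ours has constant street costs and a choice of deployment vertices.
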